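\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\sgn}{\operatorname{sign}}

\title{A short proof of the exact recovery threshold\\ in censored hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact recovery is the task of finding the community of every node of a network. Yuan, Zhao and Zhao determined when this can be done in a censored $m$-uniform hypergraph with two communities. We give a short, self-contained proof of their threshold. The main observation is that a hyperedge is seen by only $m$ nodes. H\"older's inequality, in the form due to Finner, therefore lets us treat the errors at different nodes as independent, at the cost of a factor $m$ in the exponent. This replaces the decoupling and second moment arguments of earlier impossibility proofs, and it shows that the probability of success below the threshold is stretched exponentially small. Above the threshold, one counting inequality proves that maximum likelihood succeeds for all community sizes. We also give a short proof that the threshold is attained in polynomial time.
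\end{abstract}

\section{Introduction}

Block models describe networks whose nodes fall into hidden groups. When the degrees are logarithmic in the number of nodes, the possibility of recovering the groups without error has a sharp threshold. It is known for graphs \cite{ABH16,MNS16}, for graphs with labelled edges \cite{JL15} and for hypergraphs \cite{CLW18,KBG18,ZT21,W23}. See \cite{A18} for a survey.

In a censored network, the status of most potential edges is not observed. Thresholds for censored graphs appear in \cite{ABBS14,JL15,DGMS21}. Yuan, Zhao and Zhao \cite{YZZ21} found the threshold for censored hypergraphs, which is the subject of this paper.

The longer half of such a theorem is usually impossibility. One estimates the probability that a given node fits the wrong community at least as well as its own, and then shows that such nodes exist with high probability. The second step is the awkward one, because the events for different nodes are dependent. The proofs in \cite{ABH16,KBG18,ZT21,DGMS21,YZZ21} pass to a subset of $n/\mathrm{polylog}(n)$ nodes and control the edges inside it. The proof in \cite{MNS16} uses the second moment method, with perturbation estimates for binomial tails to bound the covariances.

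In this paper, the second step is a single application of Finner's inequality \cite{F92}, whose proof takes a few lines and is included. The inequality is also known as a bound for read-$k$ families \cite{GLSS15}. We are not aware of an earlier use of it for exact recovery. The other steps are streamlined versions of familiar arguments, credited in Section~\ref{main}. No result about block models is assumed.

\subsection{The censored hypergraph block model}

Fix an integer $m\geq2$ and constants $0<q<p<1$ and $t>0$, and put $\alpha=t\log n/n^{m-1}$. The nodes are the elements of $[n]=\{1,\dots,n\}$. We call every $m$-element set $e\subset[n]$ a hyperedge. Its observed status is $1$ (present), $0$ (absent) or $*$ (censored). A hyperedge is \emph{pure} for a label vector $\eta\in\{\pm1\}^n$ if $\eta$ is constant on it. Define two laws on $\{1,0,*\}$ by
\[
P=\bigl(\alpha p,\ \alpha(1-p),\ 1-\alpha\bigr),\qquad
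Q=\bigl(\alpha q,\ \alpha(1-q),\ 1-\alpha\bigr).
\]

\begin{Definition}[The model $\mathcal{H}_m(n,p,q,\alpha)$ of \cite{YZZ21}]
Draw $\sigma$ uniformly from $\{\pm1\}^n$. Given $\sigma$, the statuses $A_e$ are independent, with law $P$ if $e$ is pure for $\sigma$ and law $Q$ otherwise. Only $A=(A_e)$ is observed. The two communities are $I_\pm(\sigma)=\{i:\sigma_i=\pm1\}$.
\end{Definition}

\subsection{Summary of main result}

An estimator $\hat\sigma$ achieves exact recovery if $\PP(\hat\sigma\in\{\sigma,-\sigma\})\to1$. Let
\[
h=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad
I_m(p,q)=\frac{2^{m-1}(m-1)!}{h},\qquad
\tau=\frac{t}{I_m(p,q)}.
\]
The main result of \cite{YZZ21}, stated there as Theorems 2.1 and 2.2, is that every estimator fails with probability $1-o(1)$ when $\tau<1$, while the maximum likelihood estimator (MLE) achieves exact recovery when $\tau>1$. We prove both statements, with the explicit bounds in Table~\ref{region}. We also reprove that the threshold is attained in polynomial time, using an algorithm different from theirs. Their separate sufficient condition for a semidefinite relaxation without refinement is not treated here.

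\begin{table}[ht]
\centering
\caption{\it Bounds on the two sides of the threshold.}\label{region}
\smallskip
\begin{tabular}{|l l|}
\hline
Region & Exact recovery\\
\hline
(a) $t<I_m(p,q)$ & Any estimator succeeds with probability at most $\exp(-n^{1-\tau-o(1)})$\\
(b) $t>I_m(p,q)$ & The MLE fails with probability $O(n^{1-\tau})$\\
\hline
\end{tabular}
\end{table}

We write $\PP_\sigma$ and $\EE_\sigma$ for probability and expectation given $\sigma$, and $F_i\eta$ for $\eta$ with its $i$th label flipped. We call $\sigma$ \emph{balanced} if $|\sum_i\sigma_i|\leq n/\log n$. Hoeffding's inequality gives
\begin{equation}\label{balanced}
\PP(\sigma\text{ is not balanced})\leq2\exp\bigl(-n/(2\log^2n)\bigr).
\end{equation}
Throughout, $n$ is large. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $m,p,q,t$, but are uniform in everything else. For matrices, $\langle G,Y\rangle=\sum_{u,v}G_{uv}Y_{uv}$. We set $\sgn(0)=1$.

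\section{Main Results}\label{main}

Let $w=\log(P/Q)$. Thus $w(1)=\log\frac pq$ and $w(0)=\log\frac{1-p}{1-q}$ are constants, and $w(*)=0$. Up to a term not involving $\eta$, the log-likelihood of $\eta$ is
\[
l(\eta)=\sum_{e\text{ pure for }\eta}w(A_e),
\]
so $l(-\eta)=l(\eta)$. The threshold enters all the proofs through two identities:
\begin{equation}\label{rho}
\rho:=\sum_{a\in\{1,0,*\}}\sqrt{P(a)Q(a)}=1-\frac{\alpha h}{2},
\qquad N\alpha h=\tau\log n,\quad\text{where } N:=\frac{(n/2)^{m-1}}{(m-1)!}.
\end{equation}

\subsection{Sharp threshold for exact recovery}

\begin{Theorem}\label{impossible}
Fix $m\geq2$. If $t<I_m(p,q)$, then every estimator $\hat\sigma$ satisfies
\[
\PP(\hat\sigma\in\{\sigma,-\sigma\})\leq\exp\bigl(-n^{1-\tau-o(1)}\bigr)=o(1).
\]
\end{Theorem}

Besides Finner's inequality, the proof needs only an estimate for one node. In \cite{DGMS21,YZZ21} this estimate comes from Stirling's formula. We use Cram\'er's change of measure, which was applied to block models in \cite{ZZ16}, and finish by symmetry and Jensen's inequality.

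\begin{Theorem}\label{possible}
Fix $m\geq2$. If $t>I_m(p,q)$, then uniformly over all $\sigma\in\{\pm1\}^n$,
\[
\PP_\sigma\bigl(l(\eta)\geq l(\sigma)\text{ for some }\eta\notin\{\sigma,-\sigma\}\bigr)=O(n^{1-\tau}).
\]
In particular, the MLE achieves exact recovery, however ties are broken.
\end{Theorem}

As in \cite{ABH16,JL15,KBG18,YZZ21}, the proof combines a Chernoff bound with a union bound. We count only the hyperedges with exactly one mislabelled node. Convexity then handles all community sizes at once, both for $\sigma$ and for its competitors.

\subsection{Efficient algorithm for exact recovery}

To label node $i$, the following algorithm first estimates the other labels without looking at the hyperedges through $i$, and then maximizes the likelihood over the label of $i$. Let $\bar p=q+2^{1-m}(p-q)$. Let $\mathcal{Y}$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal. Their entries lie in $[-1,1]$.

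\medskip
\noindent\textbf{Algorithm 1.} Carry out Steps 1 and 2 for each $i\in[n]$, and then Step 3.
\begin{description}
\item[Step 1: initial labels.] Form the matrix $G$ with zero diagonal and
\[
G_{uv}=\sum_{e:\ u,v\in e,\ i\notin e}\bigl(\mathbf{1}[A_e=1]-\alpha\bar p\bigr),\qquad u\neq v.
\]
Find $\widehat Y\in\mathcal{Y}$ with $\langle G,\widehat Y\rangle\geq\max_{Y\in\mathcal{Y}}\langle G,Y\rangle-1$. Among the sign vectors of the $n$ rows of $\widehat Y$, let $x^{(i)}$ be one that maximizes $x^\top Gx$.
\item[Step 2: refinement.] Let $y^{(i)}=F_ix^{(i)}$ if $l(F_ix^{(i)})>l(x^{(i)})$, and $y^{(i)}=x^{(i)}$ otherwise.
\item[Step 3: alignment.] Output $\hat\sigma_i=y^{(i)}_i\,\sgn\langle y^{(i)},y^{(1)}\rangle$ for $i\in[n]$.
\end{description}

The optimization in Step 1 is a standard semidefinite program, which can be solved to this accuracy in deterministic polynomial time (see \cite{GW95}). Hence Algorithm 1 runs in polynomial time.

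\begin{Theorem}\label{polytime}
Fix $m\geq2$. If $t>I_m(p,q)$, then Algorithm 1 achieves exact recovery.
\end{Theorem}

The corresponding result in \cite{YZZ21} relies on the weak recovery theorem of \cite{ALS18}; we prove what is needed directly. Holding out nodes and aligning signs afterwards is an idea from \cite{MNS16,GMZZ17}, used for hypergraphs in \cite{CLW18}. The analysis of Step 1 follows Gu\'edon and Vershynin \cite{GV16}. In place of Grothendieck's inequality we use an elementary identity, in the spirit of the truncated Gaussian rounding of \cite{CW04}.

\section{Proof of Theorem \ref{impossible}}

We begin with the inequality that handles the dependence between nodes.

\begin{Lemma}[Finner \cite{F92}]\label{finner}
Let $f_1,\dots,f_k$ be bounded nonnegative functions of finitely many independent random variables $X_e$. If each $X_e$ is an argument of at most $m$ of the functions, then
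\[
\EE\prod_i f_i^{1/m}\leq\prod_i(\EE f_i)^{1/m}.
\]
\end{Lemma}

\begin{proof}
Let $\EE_e$ denote averaging over $X_e$ alone. Apply H\"older's inequality to the factors that involve $X_e$, adding factors equal to $1$ if there are fewer than $m$. This gives $\EE_e\prod_if_i^{1/m}\leq\prod_i(\EE_ef_i)^{1/m}$. The functions $\EE_ef_i$ again satisfy the hypothesis, so we can repeat this for each variable in turn.
\end{proof}

Next we consider a single node.

\begin{Lemma}\label{onenode}
For every balanced $\sigma$ and every node $i$, we have $\PP_\sigma\bigl(l(F_i\sigma)\geq l(\sigma)\bigr)\geq n^{-\tau-o(1)}$.
\end{Lemma}

\begin{proof}
Flipping $i$ affects two families of hyperedges through $i$. Those whose other nodes all lie in the community of $i$ have law $P$ and cease to be pure. Those whose other nodes all lie in the opposite community have law $Q$ and become pure. Both families have size $(1+o(1))N$. Let $K$ be the smaller size, and select $K$ hyperedges from each family. Independently of the selected ones, the remaining $o(N)$ are all censored with probability $(1-\alpha)^{o(N)}=n^{-o(1)}$. In that case $l(F_i\sigma)-l(\sigma)$ equals
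\[
\Lambda=\sum_{j=1}^K\bigl(w(V_j)-w(U_j)\bigr),
\]
where $U_j\sim P$ and $V_j\sim Q$ are the selected statuses. It remains to bound $\PP_\sigma(\Lambda\geq0)$ from below.

Consider the probability law $R=\sqrt{PQ}/\rho$, for which $P=\rho R\,\ee^{w/2}$ and $Q=\rho R\,\ee^{-w/2}$. Write $\EE_R$ for expectation when all $2K$ statuses are independent with law $R$. Under this law $\Lambda$ is symmetric, and $\EE_R\Lambda^2=2K\operatorname{Var}_R(w)=O(K\alpha)=O(\log n)$. A change of measure, symmetry and Jensen's inequality give
\[
\PP_\sigma(\Lambda\geq0)
=\rho^{2K}\,\EE_R\bigl[\ee^{-\Lambda/2}\,\mathbf{1}[\Lambda\geq0]\bigr]
\geq\tfrac12\rho^{2K}\,\EE_R\,\ee^{-|\Lambda|/2}
\geq\tfrac12\rho^{2K}\,\ee^{-O(\sqrt{\log n})}.
\]
By \eqref{rho}, $\rho^{2K}=n^{-\tau+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{impossible}]
Let $\sigma^*$ be the lexicographically largest maximizer of $l$. The prior is uniform, so $\sigma^*$ maximizes the posterior probability given $A$. Consequently any estimator, randomized or not, satisfies
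\[
\PP(\hat\sigma=\sigma)+\PP(-\hat\sigma=\sigma)\leq2\,\PP(\sigma^*=\sigma).
\]

Fix a balanced $\sigma$, and let $f_i=\mathbf{1}[l(F_i\sigma)<l(\sigma)]$. If $\sigma^*=\sigma$, then $f_i=1$ for every $i\in I_-(\sigma)$, because $F_i\sigma$ is lexicographically larger than $\sigma$. Now $f_i$ depends only on the hyperedges through $i$, so each $A_e$ is an argument of at most $m$ of these functions. By Lemmas \ref{finner} and \ref{onenode},
\[
\PP_\sigma(\sigma^*=\sigma)
\leq\EE_\sigma\prod_{i\in I_-(\sigma)}f_i^{1/m}
\leq\bigl(1-n^{-\tau-o(1)}\bigr)^{|I_-(\sigma)|/m}
\leq\exp\bigl(-n^{1-\tau-o(1)}\bigr).
\]
Since $0<\tau<1$, averaging over $\sigma$ and using \eqref{balanced} proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{possible}}

\begin{proof}[Proof of Theorem \ref{possible}]
Fix any $\sigma$. As $l(-\eta)=l(\eta)$, it is enough to consider vectors $\eta$ that disagree with $\sigma$ at $k$ nodes, where $1\leq k\leq n/2$. Let $D$ be the number of hyperedges that are pure for exactly one of $\sigma$ and $\eta$.

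Suppose that $a$ nodes have label $+1$ in both vectors and $b$ nodes have label $-1$ in both, so that $a+b=n-k$. Any $m-1$ nodes from one of these two classes, together with one node of disagreement, form a hyperedge counted by $D$. We have $\binom{a}{m-1}\geq\max(a-m,0)^{m-1}/(m-1)!$, and the right side is convex in $a$. Hence
\[
D\geq k\left[\binom{a}{m-1}+\binom{b}{m-1}\right]\geq2Nkc_k,
\qquad c_k:=\Bigl(1-\frac{k+2m}{n}\Bigr)^{m-1}.
\]
The difference $l(\eta)-l(\sigma)$ is a sum of $D$ independent terms. Each is either $w(A_e)$ with $A_e\sim Q$, or $-w(A_e)$ with $A_e\sim P$. Since $\EE_Q\,\ee^{w/2}=\EE_P\,\ee^{-w/2}=\rho$, Markov's inequality and \eqref{rho} yield
\begin{equation}\label{chernoff}
\PP_\sigma\bigl(l(\eta)\geq l(\sigma)\bigr)
\leq\EE_\sigma\,\ee^{(l(\eta)-l(\sigma))/2}
=\rho^D\leq n^{-\tau kc_k}.
\end{equation}

There are $\binom nk\leq(3n/k)^k$ choices of $\eta$. The probability in the theorem is therefore at most $\sum_{1\leq k\leq n/2}\theta_k^k$, where $\theta_k=(3n/k)\,n^{-\tau c_k}$. If $k\leq n/\log n$, then $c_k=1-O(1/\log n)$, so $\theta_k=O(n^{1-\tau})$. For larger $k$ we use $c_k\geq4^{1-m}$, which gives $\theta_k\leq3(\log n)\,n^{-4^{1-m}}\leq1/2$. Summing two geometric series, we get $O(n^{1-\tau})+O(2^{-n/\log n})=O(n^{1-\tau})$.
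\end{proof}

\section{Proof of Theorem \ref{polytime}}

The threshold is now established, and this section concerns only Algorithm 1. We first show that Step 1 labels almost all nodes correctly. We use Bernstein's inequality: if $S$ is a sum of independent centered variables, each at most $B$ in absolute value, then for $s>0$,
\[
\PP(|S|\geq s)\leq2\exp\Bigl(-\frac{s^2}{2\operatorname{Var}S+2Bs/3}\Bigr).
\]

\begin{Lemma}\label{initial}
There is a sequence $\delta_n\to0$ with the following property. For every balanced $\sigma$ and every node $i$, with $\PP_\sigma$-probability at least $1-\ee^{-n}$, the vector $x^{(i)}$ differs from $\sigma$ or from $-\sigma$ in at most $\delta_nn$ coordinates.
\end{Lemma}

\begin{proof}
Let $u,v,i$ be distinct. Among the hyperedges that contain $u,v$ and avoid $i$, the proportion of pure ones is $2^{1-m}(1+\sigma_u\sigma_v)+o(1)$. By the choice of $\bar p$,
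\begin{equation}\label{mean}
\EE_\sigma G_{uv}=\mu\bigl(\sigma_u\sigma_v+o(1)\bigr),
\qquad \mu:=2^{1-m}\alpha(p-q)\binom{n-3}{m-2}.
\end{equation}
Here $\mu$ has order $(\log n)/n$. The other $O(n)$ entries of $G$ are zero.

Put $W=G-\EE_\sigma G$ and $\epsilon=(\log n)^{-1/5}$. For $z\in\{\pm1\}^n$, the form $z^\top Wz$ is a linear combination of the independent variables $\mathbf{1}[A_e=1]-\PP_\sigma(A_e=1)$, with coefficients at most $m^2$ in absolute value. Its variance is $O(\alpha n^m)=O(n\log n)$. By Bernstein's inequality,
\begin{equation}\label{cube}
|z^\top Wz|\leq\epsilon^2n\log n
\end{equation}
fails with probability at most $2\exp(-cn(\log n)^{1/5})$, for a constant $c>0$. So with probability at least $1-\ee^{-n}$ it holds for all $2^n$ vectors $z$. We work on this event.

As $W$ has zero diagonal, $z^\top Wz$ is affine in each coordinate, and \eqref{cube} extends to $z\in[-1,1]^n$. Taking $z=(1,\dots,1)$ shows that $O(n\log n)$ hyperedges avoiding $i$ have status $1$. Hence $\sum_{u,v}|W_{uv}|=O(n\log n)$.

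Given $Y\in\mathcal{Y}$, let $g$ be a centered Gaussian vector with covariance $\epsilon Y$. Then
\[
\EE[\sin g_u\sin g_v]
=\tfrac12\,\EE\bigl[\cos(g_u-g_v)-\cos(g_u+g_v)\bigr]
=\ee^{-\epsilon}\sinh(\epsilon Y_{uv})
=\epsilon Y_{uv}+O(\epsilon^2).
\]
Apply \eqref{cube} with $z_u=\sin g_u$, average over $g$, and divide by $\epsilon$. With the bound on $\sum_{u,v}|W_{uv}|$, this gives $|\langle W,Y\rangle|=O(\epsilon n\log n)=o(\mu n^2)$. In view of \eqref{mean},
\begin{equation}\label{uniform}
\langle G,Y\rangle=\mu\bigl(\sigma^\top Y\sigma+o(n^2)\bigr)\qquad\text{uniformly over }Y\in\mathcal{Y}.
\end{equation}

Comparing $\widehat Y$ with $\sigma\sigma^\top\in\mathcal{Y}$ in \eqref{uniform}, we obtain $\sum_{u,v}(1-\sigma_u\sigma_v\widehat Y_{uv})=o(n^2)$. Every term is nonnegative, and it is at least $1$ when $\sgn\widehat Y_{uv}\neq\sigma_u\sigma_v$. Thus the sign vector $z$ of some row $u$ differs from $\sigma_u\sigma$ in $o(n)$ coordinates. Finally, apply \eqref{uniform} to $zz^\top$ and to $x^{(i)}(x^{(i)})^\top$. The choice of $x^{(i)}$ gives
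\[
\langle x^{(i)},\sigma\rangle^2\geq\langle z,\sigma\rangle^2-o(n^2)=n^2-o(n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{polytime}]
By \eqref{balanced}, we may fix a balanced $\sigma$. Fix $i$ and let $s_i=\sgn\langle x^{(i)},\sigma\rangle$. Condition on the statuses of the hyperedges avoiding $i$, which determine $x^{(i)}$, and suppose that the conclusion of Lemma \ref{initial} holds. Let $\eta$ be $s_ix^{(i)}$ with its $i$th coordinate set to $\sigma_i$.

If $s_iy^{(i)}_i\neq\sigma_i$, then $l(F_i\eta)\geq l(\eta)$. This inequality involves only hyperedges through $i$, which are independent of the conditioning. Its conditional probability is therefore at most
\[
M(\eta):=\EE_\sigma\,\ee^{(l(F_i\eta)-l(\eta))/2},
\]
where $\eta$ is held fixed. The quantity $M(\eta)$ is a product with one factor for each $e\ni i$. That factor is $1+O(\alpha)$ because $w(*)=0$, and it depends on $\eta$ only through the labels on $e$. Replacing $\eta$ by $\sigma$ thus changes at most $\delta_nn^{m-1}$ factors. By \eqref{chernoff} with $k=1$,
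\[
M(\eta)\leq\bigl(1+O(\alpha)\bigr)^{\delta_nn^{m-1}}M(\sigma)\leq n^{-\tau+o(1)}.
\]

Now take a union bound over $i$. Outside an event of probability at most $n\ee^{-n}+n^{1-\tau+o(1)}=o(1)$, every vector $s_iy^{(i)}$ agrees with $\sigma$ at node $i$ and at all but $\delta_nn$ other nodes. Then $\sgn\langle y^{(i)},y^{(1)}\rangle=s_is_1$ for every $i$, and Step 3 outputs $\hat\sigma=s_1\sigma$.
\end{proof}

\end{document}
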